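# The Prices of Weight Privacy and Efficiency Multiply for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Gao, Upadhyay, Wang and Zhou gave a polynomial-time $\varepsilon$-differentially private algorithm that approximates Dasgupta's hierarchical clustering objective within $O(\log^{1.5}n/\varepsilon)$, when the topology is public and every private edge weight is at least $1$. Their ratio is the product of $O(\log n/\varepsilon)$, paid for privacy, and $O(\sqrt{\log n})$, paid for efficiency. We show that in this model the two prices must be multiplied. For all fixed $\varepsilon\in(0,1]$ and $p\ge0$, a polynomial-time private $O(\log^{1+p}n/\varepsilon)$-approximation exists if and only if a randomized polynomial-time *non-private* $O(\log^p n)$-approximation exists. The reduction uses one topology of maximum degree $3$ for each input size. It applies even under $(\varepsilon,n^{-c})$-privacy with additive error $n^{2-c}$, for any constant $c>0$.

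We also determine the price of privacy in the same model when running time is unlimited. For $\varepsilon\le1$, the best $(\varepsilon,\delta)$-private ratio with additive error $\beta$ is $(1+o(1))\ln x/\varepsilon$ as $x=\min\{\varepsilon n,\ \varepsilon/\delta,\ n^2/(\varepsilon\beta)\}$ tends to infinity. Finally, we prove a similar reduction for uniform sparsest cut.

## 1 Introduction

A hierarchical clustering (HC) of a similarity graph is a binary tree whose leaves are the vertices. Dasgupta [Das16] scores such a tree by charging each edge its weight times the size of the cluster in which it is cut. The best known polynomial-time approximation ratio for this objective is $O(\sqrt{\log n})$, and constant ratios are ruled out by the Small Set Expansion hypothesis [CC17].

When the similarities are sensitive, one asks that the tree be differentially private (DP). On general graphs this forces additive error $\Omega(n^2/\varepsilon)$. Imola et al. [IEM+23] proved this for pure edge-level privacy. Deng et al. [DGU+25] extended it to the weight-level model of Sealfon [Sea16], where the topology is public, and Imola, Pagh and Retschmeier [IPR26] extended it to approximate DP on expanders. Eliáš et al. [EKK+26] nearly match these bounds in polynomial time under approximate DP, with cost $O(\sqrt{\log n})\cdot\mathsf{OPT}+\widetilde O(n^2)$ for constant $\varepsilon$.

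The hard instances in these works use similarities that are zero or nearly zero. Deng et al. showed that the additive error disappears if the topology is public and all edge weights are at least $1$. They raise each weight by $\Theta(\log n/\varepsilon)$, add Laplace noise, and run a non-private algorithm. The ratio is $O(\log n/\varepsilon)$ in exponential time and $O(\log^{1.5}n/\varepsilon)$ in polynomial time. They asked whether the ratio can be reduced, how it trades off against additive error, and whether approximate DP helps.

It is reasonable to hope for a reduction. Their algorithm treats privacy and optimization separately, and the instances that are worst for one step need not be worst for the other. A method that interleaves the steps might pay only the sum $O(\sqrt{\log n}+\log n/\varepsilon)=O(\log n/\varepsilon)$. No information-theoretic argument can exclude this, because that ratio is attainable in exponential time.

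**Our Results.** We address all three questions. Throughout, the topology is public, all weights are at least $1$, and $\varepsilon\le1$. For an $(\varepsilon,\delta)$-DP algorithm with cost at most $\alpha\cdot\mathsf{OPT}+\beta$, the relevant parameter is

$$x=\min\left\{\varepsilon n,\ \frac{\varepsilon}{\delta},\ \frac{n^2}{\varepsilon\beta}\right\},\tag{1}$$

where a fraction with denominator zero is infinite. Our main result turns any private algorithm into a non-private one whose ratio is *smaller* by the full price of privacy.

> **Result 1** (Informal statement of Theorem 1). Suppose $x\ge n^{\Omega(1)}$. A polynomial-time $(\varepsilon,\delta)$-DP algorithm with ratio $\alpha(n)$ and additive error $\beta$ yields a randomized polynomial-time algorithm for HC on arbitrary $N$-vertex graphs with ratio $O(1+\varepsilon\alpha(n)/\log n)$ and no additive error, where $n=N^{O(1)}$.

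In this range, a private ratio of $o(\log^{1.5}n/\varepsilon)$ would therefore improve the non-private $O(\sqrt{\log n})$ bound. A private ratio of $O(\log n/\varepsilon)$ would refute the Small Set Expansion hypothesis for randomized algorithms. Conversely, any non-private improvement can be plugged into the algorithm of [DGU+25]. Their two-step design is thus optimal in the sense of Corollary 3.1.

Our second result is unconditional and identifies the leading constant.

> **Result 2** (Informal statement of Theorem 2). With unlimited running time and $x$ above an absolute constant, the best ratio of an $(\varepsilon,\delta)$-DP algorithm with additive error $\beta$ lies between $(\ln x-5\ln\ln x-O(1))/\varepsilon$ and $(\ln x+6)/\varepsilon$. The upper bound holds in polynomial time with an extra factor $O(\sqrt{\log n})$.

For fixed $\varepsilon$, approximate DP lowers this ratio by more than a constant factor only when $\delta=n^{-o(1)}$. Additive error does so only when $\beta\ge n^{2-o(1)}$. Result 2 also explains the hypothesis of Result 1: when $1\le x\le n^{o(1)}$, the ratio $o(\log^{1.5}n/\varepsilon)$ is attainable in polynomial time.

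Finally, we consider uniform sparsest cut, for which two recent preprints [Ope26a, Ope26b] give strong non-private lower bounds.

> **Result 3** (Informal statement of Theorem 3). For $\beta=0$ and $x\ge n^{\Omega(1)}$, the analogue of Result 1 holds for uniform sparsest cut. By [Ope26a], there is then no polynomial-time private $O(\log n/\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By [Ope26b], for infinitely many $n$, every private algorithm loses a factor $\log^{1.5-o(1)}n/\varepsilon$ against the standard semidefinite relaxation on some input, whatever its running time.

### 1.1 Our Techniques

**Making every cut expensive.** Replace an edge by a path of $L$ edges. Give one random edge of the path weight $1$, and give the others weight $W$, slightly below $\ln L/\varepsilon$. The optimum cuts the path at price $1$. A private algorithm can rarely locate the light edge, so it pays $W$. We do this to every edge of an instance. A private $\alpha$-approximation must then be choosing *which* paths to cut within a factor of about $\alpha/W$ of the best choice.

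Hiding one light edge among many candidates is the idea behind the spanning tree lower bound of [IPR26], which builds on [Sea16]. Our Lemma 3.3 is a version of their reconstruction bound. We use it to convert the private algorithm into a better approximation algorithm.

**Controlling the bottom of the hierarchy.** An HC tree eventually cuts all the heavy edges too, and this cost could swamp the instance we want to encode. We first replace each vertex by a large expander, as in [PY91], so that the upper levels of the tree dominate the cost. To decode, we keep one random leaf for each original vertex. This works even if the private tree scatters our gadgets across many clusters.

**The matching algorithm.** We use the shifted input perturbation of [DGU+25] with a smaller shift, so some weights are underestimated. A spanning tree packing argument bounds the resulting error in terms of the number of vertices, however dense the graph is.

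## 2 Preliminaries

We write $\partial S$ for the set of edges with exactly one endpoint in $S$. In a multigraph, each parallel edge has weight $1$.

**Definition 1** (Dasgupta's cost [Das16]). An HC tree $T$ on a set $V$ is a rooted binary tree with leaf set $V$. For $u\ne v$, let $d_T(u,v)$ be the number of leaves below the lowest common ancestor of $u$ and $v$, and let $d_T(u,u)=0$. For a real vector $w$ on the edges, put
$$\mathsf{cost}_w(T)=\sum_{uv\in E}w_{uv}\,d_T(u,v).$$
The minimum over $T$ is denoted $\mathsf{OPT}$.

The function $d_T$ is an ultrametric, and its nonzero values lie in $[2,n]$. For nonnegative weights, $\mathsf{OPT}\ge2w(E)$, and every tree is an $n/2$-approximation. Let $\Pi_t$ be the partition into classes of the equivalence relation $d_T<t$. As in [CC17],

$$d_T(u,v)=\sum_{t=1}^n\mathbf 1[\Pi_t\text{ separates }u\text{ and }v].\tag{2}$$

**Definition 2** (Privacy model [DGU+25]). An input $(G,w)$ is *admissible* if $G$ is simple and connected and $w_e\ge1$ for all edges $e$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
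$$\Pr[\mathcal A(G,w)\in\mathcal C]\le e^\varepsilon\Pr[\mathcal A(G,w')\in\mathcal C]+\delta$$
for all sets $\mathcal C$ and all admissible $(G,w),(G,w')$ with $\|w-w'\|_1\le1$.

**Definition 3** (Accuracy). An algorithm is *$(\alpha,\beta)$-accurate* if the bound $\mathsf{cost}_w(T)\le\alpha\,\mathsf{OPT}+\beta$ holds in expectation on every admissible $n$-vertex input, or holds with probability at least $1/2$ on every such input.

Our lower bounds cover both guarantees, and our algorithm provides the first. As usual, drawing a noise variable counts as one operation. Standard tools are collected in Appendix A.

We will use two facts about HC trees. Let $V_1,\dots,V_r$ be disjoint nonempty sets of leaves of $T$. A *random restriction* of $T$ to these sets picks independent uniform $p_i\in V_i$, deletes all other leaves, and suppresses nodes with one child. The result is an HC tree on $[r]$.

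**Lemma 2.1.** *If all $|V_i|\ge b$, the random restriction $T'$ satisfies $\mathbb E\,d_{T'}(i,j)\le2+\mathbb E\,d_T(p_i,p_j)/b$ for $i\ne j$.*

*Proof.* Fix $p_i,p_j$, and let $Q$ be the smallest cluster of $T$ containing both. Then $d_{T'}(i,j)$ counts the sampled leaves in $Q$. Each other $p_k$ lies in $Q$ with probability at most $|Q\cap V_k|/b$. These probabilities sum to at most $|Q|/b$. ∎

By Proposition A.2, there is a constant $D$ such that for every $K\ge2$ we can efficiently construct a loopless multigraph $X_K$ on $[K]$ with maximum degree at most $D$ and $|\partial S|\ge\min\{|S|,K-|S|\}$ for all $S$.

**Lemma 2.2.** *If the leaves of $T$ include $[K]$, then*
$$\sum_{ij\in E(X_K)}d_T(i,j)\ge\frac1{2K}\sum_{i=1}^K\sum_{j=1}^Kd_T(i,j).$$
*Moreover, $\mathsf{OPT}(X_K)\ge K^2/4$.*

*Proof.* A partition of $[K]$ cuts at least $\frac1{2K}\sum_S|S|(K-|S|)$ edges, where $S$ ranges over its parts. The sum counts the separated ordered pairs, so the first claim follows from (2). The $r$-th nearest leaf to $i$, other than $i$ itself, is at distance at least $r+1$. Hence $\sum_jd_T(i,j)\ge2+\dots+K\ge K^2/2$, which gives the second claim. ∎

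## 3 A Lower Bound for Efficient Hierarchical Clustering with Weight-DP

Fix $c\in(0,1]$. We call functions $\varepsilon(n),\delta(n),\beta(n)$ *$c$-standard* if $x\ge n^c$ for all large $n$, and $\varepsilon(n)\in(0,1]$ is rational and computable in time polynomial in $n$.

**Theorem 1** (Formalization of Result 1). *Let the parameters be $c$-standard. For every large $N$ there is a graph $G_N$ of maximum degree $3$ on $n=N^{\lceil23/c\rceil}$ vertices, depending only on $N$ and $c$, with the following property. Suppose $\mathcal A$ is $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate on the admissible weightings of $G_N$. Then a randomized polynomial-time algorithm with $O(1)$ calls to $\mathcal A$ finds, for any $N$-vertex graph with nonnegative rational weights and with probability at least $2/3$, an HC tree of cost at most*
$$O_c\left(1+\frac{\varepsilon\alpha}{\log n}\right)\cdot\mathsf{OPT}.$$

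**Corollary 3.1.** *Let the parameters be $c$-standard, and let $\rho(n)\ge1$ be nondecreasing with $\rho(n^2)=O(\rho(n))$. The following are equivalent.*

1. *Some polynomial-time $(\varepsilon,\delta)$-DP algorithm is $(O(\rho(n)\log n/\varepsilon),\beta)$-accurate.*
2. *Dasgupta's objective has a randomized polynomial-time $O(\rho(n))$-approximation on all graphs with nonnegative weights.*

*Proof.* Theorem 1 shows that the first statement implies the second, because $\rho(N^{O(1)})=O(\rho(N))$. For the converse, take the best of $O(\log n)$ runs of the non-private algorithm. Since every tree is an $n/2$-approximation, the expected ratio is $O(\rho(n))$. Now apply Theorem 2(a) and use $x\le n$. ∎

The graph being approximated enters the reduction only through the weights. Allowing $\mathcal A$ polynomial-size advice about the public topology therefore gives the same conclusion, with a non-uniform non-private algorithm.

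### 3.1 The Hard Family of Graphs

All our lower bounds use the following family. Its parameters are a connected loopless multigraph $F_0$ on $\nu\ge2$ vertices, an integer $\Delta$ bounding the degrees of $F_0$, a spanning subgraph $F\subseteq F_0$ with $\mu$ edges, and positive integers $R,L,W,n$. Put

$$B=\left\lfloor\frac{n-RL\,|E(F_0)|}{\nu}\right\rfloor,\qquad B'=B+1+\Delta RL.$$

We require $B>\Delta RL$. Then $B'\le2B$ and $n\le\nu B'\le2\nu B$.

> **$\mathcal D(F_0,F)$: a distribution over admissible inputs $(G,w)$**
>
> **Topology.**
> 1. Each vertex $v$ of $F_0$ becomes a path $P_v$, its *body*. Bodies have $B$ or $B+1$ vertices, so that $G$ has exactly $n$ vertices.
> 2. Each edge $f=uv$ of $F_0$, with its endpoints in a fixed order, becomes a *cable* on $RL$ new vertices. The cable consists of a *spine*, which is a path $z_1\cdots z_R$; $R$ *chains*, the $j$-th being a path of $L$ edges from a vertex of $P_u$ to $z_j$; and a *switch* edge from $z_1$ to a vertex of $P_v$.
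> 3. Each body vertex meets at most one chain or switch.
>
> **Edge weights.** Call the cable of $f$ *on* if $f\in F$, and *off* otherwise.
> 1. Body edges have weight $\Delta RW$, and spine edges have weight $RW$.
> 2. A switch has weight $RW$ if its cable is on, and weight $1$ otherwise.
> 3. In each chain, independently, one uniformly random *light* edge has weight $1$. The other edges have weight $W$.

The graph $G$ is simple and connected, has maximum degree at most $3$, and does not depend on $F$ or $W$. We first bound the optimum.

**Lemma 3.2.** *Every input in the support of $\mathcal D(F_0,F)$ has optimal cost at most*
$$U:=RB'\big(\mathsf{OPT}(F)+5\nu\Delta W\ln B'\big)+n\big(|E(F_0)|-\mu\big).$$

*Proof.* Partition $V(G)$ into sets $Q_v\supseteq P_v$ as follows. If the cable of $uv$ is off, put all its vertices in $Q_u$. If it is on, put the chain vertices between $P_u$ and the light edges in $Q_u$, and put its other vertices in $Q_v$. Then $|Q_v|\le B'$. The only edges between different parts are the light edges of on cables and the switches of off cables.

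Take an optimal tree for $F$, and replace each leaf $v$ by a tree on $Q_v$ that we specify below. The light edges of on cables cost at most $RB'\,\mathsf{OPT}(F)$ in total. Each off switch costs at most $n$. The light edges of off cables lie inside the parts, so they cost at most $RB'\nu\Delta/2$ in total.

Every cycle of $G$ contains a whole chain, and hence a light edge. The remaining edges therefore form a forest of maximum degree at most $3$. Inside each $Q_v$, first separate the components of this forest. In a component with $t\ge2$ vertices, cut off the largest branch at a centroid. This removes one edge and leaves two pieces of size at most $\lfloor(2t+1)/3\rfloor\le3t/4$. Recurse on both pieces.

Each vertex takes part in at most $\log_{4/3}B'\le4\ln B'$ such splits, and a split of $t$ vertices costs at most $\Delta RWt$. The forest thus costs at most $4\Delta RWn\ln B'\le4RB'\nu\Delta W\ln B'$. Adding the four contributions proves the lemma. ∎

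Next we show that a private algorithm cannot find the light edges. A *guessing rule* is a map from the algorithm's output to one edge of each chain.

**Lemma 3.3.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, let $(G,w)\sim\mathcal D(F_0,F)$, and fix a guessing rule. For each chain, the guess is its light edge with probability at most*
$$q:=e^{\varepsilon(W-1)}\left(\frac1L+\frac\delta\varepsilon\right).$$

*Proof.* Condition on the weights outside the chain. Let $w^j$ be the weighting in which its $j$-th edge is light, and let $w^0$ give weight $W$ to the whole chain. We can pass from $w^0$ to $w^j$ in $W-1$ unit steps through admissible weightings. By group privacy (Proposition A.1),
$$\Pr_{w^j}[\text{guess}=j]\le e^{\varepsilon(W-1)}\Big(\Pr_{w^0}[\text{guess}=j]+\delta/\varepsilon\Big).$$
Averaging over $j\in[L]$ gives the claim. ∎

When the output is an HC tree $T$, we guess the first edge of each chain that maximizes $d_T$. Let $h$ be the number of correct guesses among the chains of on cables. Lemma 3.3 gives $\mathbb E\,h\le qR\mu$. The next lemma decodes $T$ while dividing its cost by $RBW$. The corresponding factor in Lemma 3.2 is only about $RB$, and this is where we gain a factor $W$.

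**Lemma 3.4.** *Fix an input in the support of $\mathcal D(F_0,F)$ and an HC tree $T$ of $G$. The random restriction $T'$ of $T$ to the bodies satisfies*
$$\mathbb E\,\mathsf{cost}_F(T')\le2\mu+\frac{\mathsf{cost}_w(T)}{RBW}+\frac{2\nu h}{R}.$$

*Proof.* Let $\tau_v$ be the largest value of $d_T$ on an edge of $P_v$. For $f\in F$, let $\tau_f$ be the largest value on its spine and switch, and let $\tau_{f,j}$ be the largest value on its $j$-th chain. Define
$$\Phi=\Delta R\sum_v\tau_v+\sum_{f\in F}\Big(R\tau_f+\sum_{j=1}^R\tau_{f,j}\Big).$$
The body $P_v$ contributes at least $\Delta RW\tau_v$ to $\mathsf{cost}_w(T)$. The spine and switch of $f\in F$ contribute at least $RW\tau_f$. A chain with a wrong guess contributes at least $W\tau_{f,j}$, and a chain with a correct guess has $\tau_{f,j}\le n$. Hence
$$\Phi\le\mathsf{cost}_w(T)/W+nh.$$

Let $p_v\in P_v$ be the sampled leaves. For $f=uv\in F$ and any $j$, there is a path from $p_u$ to $p_v$ through the $j$-th chain of $f$. Applying the ultrametric inequality along it gives
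$$d_T(p_u,p_v)\le\tau_u+\tau_{f,j}+\tau_f+\tau_v.$$
Average over $j$ and sum over $f$. Since degrees are at most $\Delta$, we get $\sum_{uv\in F}d_T(p_u,p_v)\le\Phi/R$. By Lemma 2.1, $\mathbb E\,\mathsf{cost}_F(T')\le2\mu+\Phi/(RB)$. The claim follows from $n\le2\nu B$. ∎

### 3.2 The Complete Reduction

The bound in Lemma 3.2 is useful when $\mathsf{OPT}(F)$ dominates its other terms. We arrange this with one more transformation.

For a loopless multigraph $H$ on $[N]$ and an integer $K\ge2$, define a multigraph $H^{(K)}$ on $[N]\times[K]$. Each edge $uv$ of $H$ gives the $K$ edges $(u,i)(v,i)$. On each set $\{v\}\times[K]$ we also place $\deg_H(v)$ copies of $X_K$.

**Lemma 3.5.** *Let $H$ have $m$ edges, and let $F=H^{(K)}$. Then*
$$|E(F)|\le(D+1)Km,\qquad\mathsf{OPT}(F)\le(D+1)K^2\,\mathsf{OPT}(H).$$
*For any HC tree $T'$ of $F$, its random restriction $T''$ to the sets $\{v\}\times[K]$ satisfies*
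$$\mathbb E\,\mathsf{cost}_H(T'')\le2m+2\,\mathsf{cost}_F(T')/K^2.$$

*Proof.* There are at most $DKm$ expander edges, which gives the edge count. Replace each leaf $v$ of an optimal tree for $H$ by any tree on $\{v\}\times[K]$. The copies of the edges of $H$ cost $K^2\mathsf{OPT}(H)$, and each expander edge costs at most $K$. The second bound follows from $m\le\mathsf{OPT}(H)$.

Write $d=d_{T'}$. For an edge $uv$ of $H$, the triangle inequality through $(v,i)$ and Lemma 2.2 give
$$\frac1{K^2}\sum_{i,j}d\big((u,i),(v,j)\big)\le\frac1K\sum_id\big((u,i),(v,i)\big)+\frac2K\sum_{ij\in E(X_K)}d\big((v,i),(v,j)\big).$$
Sum over the edges of $H$. Each $v$ appears in the last term at most $\deg_H(v)$ times, so the total is at most $2\,\mathsf{cost}_F(T')/K$. Now apply Lemma 2.1 with $b=K$. ∎

With $n=N^{\lceil23/c\rceil}$, we choose
$$K=n/N^{16},\qquad\Delta=N^5,\qquad R=N^7,\qquad L=N^2,$$
and an integer $W$ with
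$$\frac{\ln N}{2\varepsilon}\le W\le\frac{\ln N}{\varepsilon}.\tag{3}$$
Let $H_0$ have $2N^3$ parallel edges between every two vertices of $[N]$. Let $F_0=H_0^{(K)}$, and let $G_N$ be the topology built from $F_0$.

> **A reduction from non-private HC to private HC**
>
> **Input:** nonnegative weights $a$ on the pairs of $[N]$, scaled so that the largest is $1$.
> 1. Let $H$ have $\lfloor N^3a_{uv}\rfloor+1$ edges between each pair $u\ne v$. Put $F=H^{(K)}\subseteq F_0$.
> 2. Draw $(G_N,w)\sim\mathcal D(F_0,F)$, and compute $T=\mathcal A(G_N,w)$.
> 3. Randomly restrict $T$ to the bodies to obtain $T'$.
> 4. Randomly restrict $T'$ to the sets $\{v\}\times[K]$, and output the result $T''$.

**Proof of Theorem 1.** The all-zero input is trivial, so we may assume the stated scaling. Then $\mathsf{OPT}(a)\ge2$. Every tree has $\mathsf{cost}_H\ge N^3\mathsf{cost}_a$, and
$$\mathsf{OPT}(H)\le N^3\mathsf{OPT}(a)+N^3/2\le2N^3\mathsf{OPT}(a).$$
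It therefore suffices to approximate $H$. Let $m=|E(H)|$, so that $1\le m\le\mathsf{OPT}(H)$.

*The parameters.* For large $N$, the degrees of $F_0$ are at most $2(D+1)N^4\le\Delta$. We have $\nu=NK$, $n/\nu=N^{15}$ and $\Delta RL=N^{14}$. Thus $N^{15}/2\le B\le N^{15}$, and the requirement $B>\Delta RL$ holds. The assumption $x\ge n^c\ge N^{23}$ gives one inequality for each term of (1):

$$K\ge\frac{N^7}{\varepsilon},\qquad q\le N\big(N^{-2}+N^{-23}\big)\le\frac2N,\qquad\beta\le\frac{K^2N^9}{\varepsilon}\le RBWK^2.\tag{4}$$

All weights are integers bounded by a polynomial in $N$, and the reduction runs in polynomial time.

*The optimum.* By (3) and (4),
$$5\nu\Delta W\ln B'=O(KN^6\ln^2N/\varepsilon)\le K^2$$
for large $N$. Also $n|E(F_0)|\le\nu^2\Delta B=RBK^2$. Lemmas 3.2 and 3.5 now give
$$U=O(RBK^2)\cdot\mathsf{OPT}(H).$$

*The output.* Under either notion of accuracy, $\mathsf{cost}_w(T)\le2(\alpha U+\beta)$ with probability at least $1/2$. By Markov's inequality, $h\le4qR\mu\le8R\mu/N$ with probability at least $3/4$. Both events hold with probability at least $1/4$. Fix such a pair $(w,T)$. Lemma 3.4, together with $\mu=O(Km)$, gives
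$$\mathbb E\,\mathsf{cost}_F(T')\le2\mu+\frac{2(\alpha U+\beta)}{RBW}+16K\mu=O\Big(1+\frac\alpha W\Big)K^2\,\mathsf{OPT}(H).$$
By Lemma 3.5, $\mathbb E\,\mathsf{cost}_H(T'')=O(1+\alpha/W)\,\mathsf{OPT}(H)$.

A second use of Markov's inequality shows that one run has ratio $O(1+\alpha/W)$ with probability at least $1/8$. The best of nine independent runs succeeds with probability at least $2/3$. Finally, $W=\Theta_c(\log n/\varepsilon)$. ∎

## 4 The Price of Weight-DP with Unlimited Running Time

**Theorem 2** (Formalization of Result 2). *Let $\varepsilon\in(0,1]$ and $\delta,\beta\ge0$, and define $x$ by (1).*

*(a) Suppose $x\ge1$, and suppose a non-private algorithm has expected ratio $\rho$ on $n$-vertex graphs. Then there is an $(\varepsilon,\delta)$-DP algorithm that is $(\rho(\ln x+6)/\varepsilon,\ \beta)$-accurate in expectation. It uses one call to the non-private algorithm and $O(|E|)$ further operations.*

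*(b) If $x$ exceeds an absolute constant, then every $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate algorithm has*
$$\alpha\ge\frac{\ln x-5\ln\ln x-O(1)}{\varepsilon}.$$
*This holds even on a single topology of maximum degree $3$.*

Exhaustive search gives $\rho=1$, and [CC17] gives $\rho=O(\sqrt{\log n})$ in polynomial time.

### 4.1 The Private Algorithm

The algorithm refines that of [DGU+25]. When $\delta$ is large, it uses the truncated Laplace noise of [GDGK20].

> **An $(\varepsilon,\delta)$-DP algorithm for hierarchical clustering**
>
> **Input:** an admissible $(G,w)$ and parameters $\varepsilon,\delta,\beta$.
> 1. Put $\lambda=\ln(8x)$ and $s=\lambda/\varepsilon$.
> 2. Draw independent $Z_e\sim\mathsf{Lap}(1/\varepsilon)$. If $x=\varepsilon/\delta$, condition each $Z_e$ on $[-s,s]$.
> 3. Put $\widehat w_e=\lceil\max\{w_e+Z_e,0\}+s\rceil$.
> 4. Run the non-private algorithm on $(G,\widehat w)$, and return its tree $T$.

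The analysis uses the following estimate, which we prove in Appendix B.

**Lemma 4.1.** *On any $n$-vertex graph, let $Y_e\sim\mathsf{Lap}(1)$ be independent, and let $\lambda\ge1$. Then*
$$\mathbb E\max_T\sum_{uv\in E}(Y_{uv}-\lambda)\,d_T(u,v)\le8n^2e^{-\lambda}.$$

**Proof of Theorem 2(a).** *Privacy.* The output is a post-processing of $w+Z$. Without truncation this is the Laplace mechanism, which is $\varepsilon$-DP.

With truncation, each $Z_e$ has density $g(z)=\varepsilon e^{-\varepsilon|z|}/(2-2e^{-\lambda})$ on $[-s,s]$, where $s\ge2$. For neighbors $w,w'$, the densities of $w+Z$ and $w'+Z$ have ratio at most $e^\varepsilon$ on their common support. The probability that $w+Z$ falls outside the support of $w'+Z$ is at most
$$\sum_e|w_e-w'_e|\,g(s-1)\le\frac{\varepsilon e^{\varepsilon-\lambda}}{2-2e^{-\lambda}}\le\frac\varepsilon x=\delta.$$

*Utility.* Write $y_+=\max\{y,0\}$. Since $w_e\ge1$ and $\varepsilon\le1$,
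$$\mathbb E\,\widehat w_e\le w_e+\mathbb E(Z_e)_++s+1\le\frac{\lambda+5/2}{\varepsilon}\,w_e.$$
Comparing with a fixed optimal tree for $w$ gives $\mathbb E\,\mathsf{cost}_{\widehat w}(T)\le\rho(\lambda+5/2)\,\mathsf{OPT}/\varepsilon$. It remains to bound $\mathsf{cost}_{w-\widehat w}(T)$. We use
$$w_e-\widehat w_e\le\min\{-Z_e,w_e\}-s$$
and take the first of the following cases that applies.

- If $x=\varepsilon/\delta$, then $-Z_e\le s$ for all $e$. Hence $\mathsf{cost}_{w-\widehat w}(T)\le0$.
- If $x=n^2/(\varepsilon\beta)$, apply Lemma 4.1 with $Y=-\varepsilon Z$. It gives $\mathbb E\,\mathsf{cost}_{w-\widehat w}(T)\le8n^2e^{-\lambda}/\varepsilon=\beta$.
- If $x=\varepsilon n$, note that only edges with $w_e>s$ can be underestimated. There are at most $w(E)/s$ of them, and each has $\mathbb E(w_e-\widehat w_e)_+\le e^{-\lambda}/(2\varepsilon)$. Hence
$$\mathbb E\,\mathsf{cost}_{w-\widehat w}(T)\le\frac{ne^{-\lambda}w(E)}{2\lambda}=\frac{w(E)}{16\varepsilon\lambda}\le\frac{\mathsf{OPT}}{2\varepsilon}.$$

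In every case $\mathbb E\,\mathsf{cost}_w(T)\le\rho(\lambda+3)\,\mathsf{OPT}/\varepsilon+\beta$, and $\lambda+3\le\ln x+6$. ∎

### 4.2 The Matching Lower Bound

**Proof of Theorem 2(b).** Put $\ell=\ln x$. We use the hard family with $F=F_0=X_\nu$, $\Delta=D$, $R=1$, and
$$\nu=\left\lceil\frac{n\ell^3}{x}\right\rceil,\qquad L=\left\lceil\frac{x}{\ell^4}\right\rceil,\qquad W=1+\left\lfloor\frac{\ell-5\ln\ell}{\varepsilon}\right\rfloor.$$

For large $x$ we have $B=\Theta(x/\ell^3)$. Thus $B>DL$ and $B'=(1+O(1/\ell))B$. We also have $1/\varepsilon\le W\le\ell/\varepsilon$ and $\mu=O(\nu)$. The three terms of (1) give
$$\nu\ge\frac{\ell^3}{\varepsilon},\qquad q\le\frac{x}{\ell^5}\Big(\frac{\ell^4}{x}+\frac1x\Big)\le\frac2\ell,\qquad\beta\le\frac{4\nu^2B^2}{\varepsilon x}=O\Big(\frac{BW\nu^2}{\ell}\Big).$$

By Lemma 2.2, $\mathsf{OPT}(F)\ge\nu^2/4$. Moreover, $\nu W\ln B'=O(\nu\ell^2/\varepsilon)=O(\nu^2/\ell)$. The bound of Lemma 3.2 therefore satisfies
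$$U\le(1+O(1/\ell))\,B\cdot\mathsf{OPT}(F).$$

Lemma 3.4 shows that $\mathsf{OPT}(F)\le2\mu+\mathsf{cost}_w(T)/(BW)+2\nu h$ for every outcome $(w,T)$. If the algorithm is accurate in expectation, take expectations. Otherwise, choose an outcome with $\mathsf{cost}_w(T)\le\alpha U+\beta$ and $h\le4q\mu$, which exists because these two events hold together with probability at least $1/4$. Either way,
$$\mathsf{OPT}(F)\le\frac{\alpha U}{BW}+\frac{\beta}{BW}+2\mu+8q\nu\mu.$$
Each of the last three terms is $O(\nu^2/\ell)=O(\mathsf{OPT}(F)/\ell)$. It follows that
$$\alpha\ge(1-O(1/\ell))\,W\ge\frac{\ell-5\ln\ell-O(1)}{\varepsilon}.\qquad∎$$

## 5 A Lower Bound for Sparsest Cut with Weight-DP

The uniform sparsity of a nontrivial cut is $\sigma_w(S)=w(\partial S)/(|S||\bar S|)$, and $\phi$ denotes its minimum. The Goemans–Linial relaxation is
$$\mathsf{sdp}=\min_d\frac{\sum_{uv\in E}w_{uv}\,d(u,v)}{\sum_{u<v}d(u,v)},$$
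where $d$ ranges over the nonzero squared Euclidean distance functions that obey the triangle inequality.

With high probability, the perturbation of [DGU+25] multiplies each weight by a factor between $1$ and $O(\log n/\varepsilon)$. Following it with the rounding of [ARV09] gives a private cut of sparsity $O(\log^{1.5}n/\varepsilon)\cdot\mathsf{sdp}$.

We use the following results from two preprints. Only parts (b) and (c) of Theorem 3 depend on them.

**Proposition 5.1** ([Ope26a, Ope26b]). *Approximating uniform sparsest cut with nonnegative rational weights within any fixed constant factor is NP-hard. For infinitely many $N$, there is an $N$-vertex instance with nonnegative weights, $\mathsf{sdp}>0$, and $\phi/\mathsf{sdp}=\Omega(\sqrt{\log N}/(\log\log N)^3)$.*

**Theorem 3** (Formalization of Result 3). *Let the parameters be $c$-standard with $\beta=0$. Let $\mathcal A$ be an $(\varepsilon,\delta)$-DP algorithm that outputs a nontrivial cut.*

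*(a) Suppose $\mathcal A$ runs in polynomial time and has ratio $\alpha(n)$ with probability at least $1/2$ on each admissible input. Then uniform sparsest cut on $N$ vertices has a randomized polynomial-time $O_c(\varepsilon\alpha(n)/\log n)$-approximation, where $n=N^{\lceil23/c\rceil}$.*

*(b) In that setting, $\alpha(n)=O(\log n/\varepsilon)$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(c) Whatever the running time of $\mathcal A$, for infinitely many $n$ there is an admissible input on which, with probability at least $3/4$, its output satisfies*
$$\sigma_w(S)\ge\Omega_c\left(\frac{\log^{1.5}n}{\varepsilon(\log\log n)^3}\right)\cdot\mathsf{sdp}(G,w).$$

The theorem follows from the next lemma, in which $W$ satisfies (3).

**Lemma 5.2.** *Let $N$ be large, and let $a$ be nonnegative weights on the pairs of $[N]$ with connected support. There are a number $\kappa>0$ and a random admissible input $(G,w)$ on $n=N^{\lceil23/c\rceil}$ vertices that always satisfies*
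$$\phi(G,w)\le\kappa\,\phi(a),\qquad\mathsf{sdp}(G,w)\le\kappa\,\mathsf{sdp}(a).$$
*With probability at least $3/4$, the cut $S=\mathcal A(G,w)$ decodes to a cut $S'$ of $[N]$ with*
$$\sigma_w(S)\ge\kappa W\sigma_a(S')/8.$$
*For rational $a$, sampling and decoding take polynomial time.*

**Using Lemma 5.2 to prove Theorem 3.** Instances with disconnected support are trivial. On any other instance, the lemma gives $\sigma_a(S')\le(8\alpha/W)\,\phi(a)$ with probability at least $1/4$. Repetition proves (a), and Proposition 5.1 then gives (b).

For (c), take $a$ to be a gap instance from Proposition 5.1. Its support is connected because $\mathsf{sdp}(a)>0$. With probability at least $3/4$,
$$\sigma_w(S)\ge\frac{\kappa W}{8}\,\phi(a)\ge\frac W8\cdot\frac{\phi(a)}{\mathsf{sdp}(a)}\cdot\mathsf{sdp}(G,w).$$
By averaging, the same probability bound holds for some fixed $w$. ∎

**Proof of Lemma 5.2.** *Rounding the weights.* Rescaling $a$ only rescales $\kappa$. We may therefore assume that $N^2$ is the largest threshold for which the pairs of at least that weight form a connected graph on $[N]$. Then every cut has weight at least $N^2$. We can also find a cut $S_0$ all of whose pairs have weight at most $N^2$, so $\sigma_a(S_0)\le N^2$.

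Let $H$ have $\min\{\lfloor a_{uv}\rfloor,N^4\}$ edges between $u$ and $v$. It is connected, its degrees are at most $N^5$, and it has $\mu\le N^6/2$ edges. Every nontrivial $Y\subset[N]$ satisfies
$$\min\{\sigma_a(Y),\sigma_a(S_0)\}\le2\sigma_H(Y).\tag{5}$$
Indeed, if a pair of weight at least $N^4$ crosses $Y$, then $\sigma_H(Y)\ge4N^2$. Otherwise, rounding removes at most $N^2/4$ from a cut of weight at least $N^2$.

*The instance.* Use the hard family with $F=F_0=H$, $\Delta=N^5$, $R=1$ and $L=N^8$. Since $n\ge N^{23}$, we have $B\ge N^{21}>\Delta L$. Put $\kappa=1/B^2$.

Consider the partition $(Q_v)$ from the proof of Lemma 3.2. Its parts have at least $B$ vertices each, and the edges between them form a unit-weight copy of $H$. Pulling back a cut or a feasible distance function from $H$ preserves the numerator and multiplies the denominator by at least $B^2$. Since the multiplicities of $H$ are at most $a$, both upper bounds follow.

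*Decoding.* In each chain, guess the first edge that crosses $S$, or the first edge of the chain if none does. By Lemma 3.3, some guess is correct with probability at most $q\mu\le1/N\le1/4$. Assume that no guess is correct. Each cable is a path consisting of a chain and a switch, so every cable that is cut contributes at least $W$ to $w(\partial S)$. Recall that $n\le2NB$. There are three cases.

- If $S$ cuts a body, then $\sigma_w(S)\ge4\Delta W/n^2\ge\kappa WN^3$. Return $S_0$.
- If all bodies lie on one side, the other side has at most $\mu L\le N^{14}/2$ vertices, and some cable is cut. Then $\sigma_w(S)\ge W/(N^{15}B)\ge\kappa WN^2$. Return $S_0$.
- Otherwise, $Y=\{v:P_v\subseteq S\}$ is nontrivial, and the cable of every edge of $H$ leaving $Y$ is cut. Also $|S|\le(B+1)|Y|+\mu L\le2B|Y|$, and likewise $|\bar S|\le2B|\bar Y|$. Hence $\sigma_w(S)\ge\kappa W\sigma_H(Y)/4$. Return whichever of $Y$ and $S_0$ is sparser under $a$, and apply (5).

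In each case the returned cut satisfies the claimed bound. ∎

## 6 Conclusion and Discussion

With a public topology, weights at least $1$ and $\varepsilon\le1$, privacy alone costs a factor $(1+o(1))\ln x/\varepsilon$ for hierarchical clustering as $x\to\infty$. When $x$ is polynomially large, requiring polynomial time multiplies this factor by the non-private approximation ratio, in the sense of Corollary 3.1. In that range, the exponent $1.5$ of [DGU+25] can be lowered by exactly as much as the exponent $0.5$ of [CC17].

**Limitations and open problems.** Theorem 1 is a reduction, and it does not determine the non-private approximability of Dasgupta's objective. Theorem 3 concerns sparsest cut without a balance constraint. Theorem 2 leaves a gap of $O(\log\log x/\varepsilon)$ in the ratio.

It is open whether the two prices still multiply when $x=n^{o(1)}$. For constant $\delta$, an algorithm may learn a constant fraction of the light edges exactly, and the term involving $h$ in Lemma 3.4 is then too large for our reduction.

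## References

- [AKLP22] A. Agarwal, S. Khanna, H. Li, P. Patil. Sublinear algorithms for hierarchical clustering. NeurIPS 2022.
- [ARV09] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. J. ACM, 2009.
- [CC17] M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA 2017.
- [Das16] S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC 2016.
- [DGU+25] C. Deng, J. Gao, J. Upadhyay, C. Wang, S. Zhou. On the price of differential privacy for hierarchical clustering. ICLR 2025. arXiv:2504.15580.
- [Din07] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
- [DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
- [EKK+26] M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.
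- [GDGK20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.
- [IEM+23] J. Imola, A. Epasto, M. Mahdian, V. Cohen-Addad, V. Mirrokni. Differentially-private hierarchical clustering with provable approximation guarantees. ICML 2023. arXiv:2302.00037.
- [IPR26] J. Imola, R. Pagh, L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877.
- [NW61] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. J. London Math. Soc., 1961.
- [Ope26a] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, 2026. github.com/openai/math.
- [Ope26b] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, 2026. github.com/openai/math.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. Syst. Sci., 1991.
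- [Sea16] A. Sealfon. Shortest paths and distances with differential privacy. PODS 2016.
- [Tut61] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. J. London Math. Soc., 1961.

## A More Preliminaries

The distribution $\mathsf{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. If $Y\sim\mathsf{Lap}(1)$, then $\mathbb E\,e^{Y/2}=4/3$, and $\mathbb E(Y-\lambda)_+=e^{-\lambda}/2$ for $\lambda\ge0$.

**Proposition A.1** (See [DR14]). *Adding independent $\mathsf{Lap}(1/\varepsilon)$ noise to each weight is $\varepsilon$-DP, and post-processing preserves $(\varepsilon,\delta)$-DP. If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $w,w'$ are joined by $k$ steps between neighboring admissible weightings, then*
$$\Pr[\mathcal A(G,w)\in\mathcal C]\le e^{\varepsilon k}\big(\Pr[\mathcal A(G,w')\in\mathcal C]+\delta/\varepsilon\big).$$

The last bound follows by iterating Definition 2 and using $\sum_{i<k}e^{\varepsilon i}\le e^{\varepsilon k}/\varepsilon$.

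**Proposition A.2** (Expanders of every size; see [Din07, Lemma 2.1]). *There are constants $d_0$ and $h_0>0$ such that, for every $K$, one can construct in polynomial time a $d_0$-regular multigraph on $K$ vertices with $|\partial S|\ge h_0|S|$ whenever $|S|\le K/2$.*

We obtain $X_K$ by deleting loops and repeating each edge $\lceil1/h_0\rceil$ times.

**Proposition A.3** (Tree packing [Tut61, NW61]). *A graph has two edge-disjoint spanning trees if and only if every partition of its vertices into $r$ parts is crossed by at least $2(r-1)$ edges.*

## B The Proof of Lemma 4.1

Put $y_e=Y_e-\lambda$ and $M=\max_Sy(\partial S)$, where the empty cut is allowed. We first pass from trees to cuts, in the spirit of [AKLP22, IEM+23].

Given a partition, let $S$ be the union of a uniformly random set of its parts. Each crossing edge lies in $\partial S$ with probability $1/2$, and no other edge does. The total $y$-weight crossing the partition is thus $2\,\mathbb E_S\,y(\partial S)\le2M$. By (2), every tree satisfies $\mathsf{cost}_y(T)\le2nM$. It suffices to show that $\mathbb E\,M\le4ne^{-\lambda}$.

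Start with the trivial partition of the vertices. While the graph induced on some part lacks two edge-disjoint spanning trees, use Proposition A.3 to split it into $r\ge2$ parts with fewer than $2(r-1)$ edges between them. Suppose the process ends with $k$ parts. Then at most $2(k-1)$ edges join different parts. Their contribution to any cut is at most the sum of their values $(y_e)_+$, whose expectation is at most $(k-1)e^{-\lambda}$.

Now consider the graph induced on a part with $t$ vertices. Let $A_1,A_2$ be edge-disjoint spanning trees of it, and let $M'$ be the largest $y$-weight of one of its cuts. Put
$$\theta=\mathbb E\,e^{y_e/2}=\tfrac43e^{-\lambda/2}<1.$$
Let $S$ range over the subsets of the part that avoid one fixed vertex. For each $i$, the map $S\mapsto\partial S\cap A_i$ is a bijection onto the subsets of $A_i$. Independence and the Cauchy–Schwarz inequality give
$$\mathbb E\,e^{M'/2}\le\sum_S\theta^{|\partial S|}\le\sum_S\theta^{|\partial S\cap A_1|}\,\theta^{|\partial S\cap A_2|}\le(1+\theta^2)^{t-1}.$$
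By Jensen's inequality, $\mathbb E\,M'\le2(t-1)\theta^2\le4(t-1)e^{-\lambda}$. Summing over the parts,
$$\mathbb E\,M\le4(n-k)e^{-\lambda}+(k-1)e^{-\lambda}\le4ne^{-\lambda}.\qquad∎$$
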